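# THE DEGREE COST OF PRESCRIBING SPECTRAL ZEROS IN MATRIX-VALUED NEVANLINNA-PICK INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider strictly positive real interpolation of full $\ell\times\ell$ matrix values at $n+1\ge2$ points, with real or complex data. We determine the McMillan degree needed when $m$ distinct spectral zeros, each with a direction, are also prescribed. Degree
$$\max\{m,\ \ell n+\lfloor m/(n+1)\rfloor\}$$
suffices for an open dense set of pairs of positive data and zeros, and every smaller degree fails on a nonempty open set. Hence, at the degree $\ell n$ of the central solution, exactly $n$ zeros can be prescribed generically, whatever the matrix size. We also show that a zero structure can be assigned at degree $\ell n$ for all positive data, cancellations being allowed, if and only if a scalar polynomial of degree $n$ annihilates it. In this sense the scalar tuning polynomial of Blomqvist, Lindquist and Nagamune is optimal. In particular, the existence assertion in a parameterization of Georgiou fails for every outer matrix numerator of degree at most $n$ that is not a scalar polynomial times a constant matrix.

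## 1. Introduction

Spectral zeros are the design parameters of analytic interpolation with degree constraint. In the scalar problem with $n+1$ conditions, any $n$ spectral zeros can be assigned, up to cancellation, to an interpolant of degree at most $n$ [10, 11]. This interpolant is unique and can be found by convex optimization [4, 3]. In the matrix case a zero also has a direction. Zeros with directions are used, for example, in passivity-preserving model reduction and identification [14, 1], where the interpolation points are tied to the zeros.

Blomqvist, Lindquist and Nagamune [2] extended the scalar theory to $\ell\times\ell$ interpolants of McMillan degree at most $\ell n$. They tune a scalar polynomial of degree $n$, which places $n$ zeros, each in all directions at once. A count of parameters suggests that much more is possible. An interpolant of degree $\ell n$ has $\ell^2n$ free parameters, and so do $\ell n$ zeros with directions.

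Several papers have pursued this possibility. Georgiou [12, Theorem 6] stated that the moment map remains bijective when the scalar numerator is replaced by a matrix, and solutions of that form are central to the treatment of zero dynamics in [15]. Zhu [16] gave a numerical counterexample to injectivity. He also pointed out that properness, which bears on existence, had not been established. When numerator and denominator are multiplied in the opposite order, existence does hold [10, 17], but then the zero directions depend on the unknown denominator; see also [6]. To our knowledge, it has remained open how many zeros can be assigned together with their directions.

In this paper we answer this question with matching lower and upper bounds. For generic data and zeros, degree $\ell n$ accommodates $n$ zeros and no more. Each further unit of degree accommodates exactly $n+1$ more, until at degree $\ell(n+1)-1$ all the zeros can be chosen.

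The paper is organized as follows. Section 2 contains two examples, and Section 3 formulates the problem. The main theorems are stated in Section 4. The lower bounds are proved in Section 5 by estimating the rank of a Hankel operator. The upper bound is proved in Section 6 by an argument of Borsuk-Ulam type, with a perturbation lemma deferred to Appendix A.

## 2. Motivating examples

2.1. **Two zeros that cannot be assigned.** Let $\ell=2$, $n=1$, and
$$F(0)=I,\qquad F'(0)=\begin{bmatrix}0&1\\1&0\end{bmatrix}.\tag{2.1}$$
The Pick matrix is well conditioned, with eigenvalues $1/2$ and $3/2$, and the central solution has degree two. Nevertheless, no strictly positive real interpolant of degree at most two has a spectral density $\Phi$ that is analytic at $0$ and $1/3$ and satisfies
$$\begin{bmatrix}0&1\end{bmatrix}\Phi(0)=0,\qquad \begin{bmatrix}1&-6\end{bmatrix}\Phi(1/3)=0.\tag{2.2}$$
We verify this by hand in Section 5.1.

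2.2. **The dimensions of a benchmark problem.** The aircraft design in [2, Section 7] has $\ell=n=3$. For these dimensions Theorem 4.1 gives the following trade-off.

| McMillan degree | 9 | 10 | 11 | $M\ge12$ |
|---|---|---|---|---|
| Zeros that can be prescribed generically | 3 | 7 | 11 | $M$ |

## 3. The interpolation problem

3.1. **The data and the Pick form.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and put $\kappa=\dim_{\mathbb R}\mathbb K$. Functions have Taylor coefficients over $\mathbb K$ unless otherwise stated. We write $F^*(z)=\overline{F(1/\bar z)}^{\mathsf T}$, and $\deg F$ is the McMillan degree, poles at infinity included. A rational function is *stable* if it is analytic in the closed unit disc. A stable $F$ is *strictly positive real* if its spectral density $\Phi=\frac12(F+F^*)$ is positive definite on the unit circle.

Fix $\ell,n\ge1$ and points $z_0=0,z_1,\dots,z_n$ in the open unit disc $\mathbb D$. The data $\mathcal W=(W_0,\dots,W_n)$, with $W_0$ Hermitian, prescribe $F(z_k)=W_k$. At a repeated point they prescribe successive Taylor coefficients. If $\mathbb K=\mathbb R$, points and data are self-conjugate. An *interpolant* is a strictly positive real $F$ with these data.

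Put $\tau(z)=\prod_{k=1}^n(1-\bar z_kz)$ and
$$\mathcal P=\{x/\tau:\ x\in\mathbb K^\ell[z]\text{ of degree at most }n\},\qquad \nu:=\dim\mathcal P=\ell(n+1).$$
Let $F$ be analytic in $\mathbb D$ with positive semidefinite Hermitian part and with $F(0)$ Hermitian. Then $F(z)=\int\frac{t+z}{t-z}\,d\mu(t)$ for a positive matrix measure $\mu$ on the circle. The *Pick form*
$$\Pi(h)=\int h^*\,d\mu\,h,\qquad h\in\mathcal P,$$
depends only on $\mathcal W$, and this dependence is linear and injective. Its matrix is the Pick matrix [2, Section 3.4]. The data are *positive* if $\Pi>0$, and $\mathfrak W_+$ denotes the open set of positive data.

We use the following part of [2, Theorem 4.1]. For $\mathcal W\in\mathfrak W_+$ and any scalar polynomial $\rho$ of degree at most $n$ without zeros in $\overline{\mathbb D}$, there is an interpolant with
$$\Phi=\rho\rho^*Q^{-1},\tag{3.1}$$
where $Q>0$ is a matrix trigonometric polynomial of degree at most $n$. (A congruence making $W_0=I$ reduces our normalization to that of [2].)

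3.2. **Problem formulation.** A *zero list* $\mathcal U$ consists of $m$ pairs $(\zeta_j,u_j)$, where the $\zeta_j\in\mathbb D$ are distinct and the $u_j\in\mathbb C^{1\times\ell}$ are nonzero. If $\mathbb K=\mathbb R$, the list is closed under conjugation. Let $\mathfrak U_m$ be the space of such lists.

**Definition 3.1.** The pair $(\mathcal W,\mathcal U)$ is *solvable at degree $M$* if some interpolant with $\deg F\le M$ has a spectral density that is analytic at each $\zeta_j$ and satisfies $u_j\Phi(\zeta_j)=0$.

3.3. **Multiple zeros and cancellations.** A *spectral factor* is a stable $\ell\times s$ function $Y$, with $s$ arbitrary, such that $YY^*=\Phi$. Let $P_+$ be the projection of $L^2$ onto $H^2$, let $P_-=I-P_+$, and let $\sigma h=(h-h(0))/z$. For stable $Y$ and $h\in H^2$, define
$$T_Yh=P_+Y^*h,\qquad H_Yh=P_-Y^*h.$$
The operator $T_Y$ commutes with $\sigma$, and $\operatorname{rank}H_Y=\deg Y$ by Kronecker's theorem. Moreover,
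$$T_Y\frac{u^*}{1-\bar\zeta z}=\frac{(uY(\zeta))^*}{1-\bar\zeta z}.\tag{3.2}$$

**Definition 3.2.** A *zero structure* is a finite-dimensional $\sigma$-invariant subspace $\mathcal K\subset H^2(\mathbb K^\ell)$. It is *assignable at degree $M$* for the data $\mathcal W$ if some interpolant has a spectral factor with $\deg Y\le M$ and $T_Y\mathcal K=0$.

The eigenvalues of $\sigma$ on $\mathcal K$ lie in $\mathbb D$. A zero list determines the $m$-dimensional structure spanned by the functions $u_j^*/(1-\bar\zeta_jz)$. As in the scalar theory, Definition 3.2 allows a zero of $Y$ to cancel in $YY^*$. It is the weaker of our two requirements.

**Lemma 3.3.** *If $(\mathcal W,\mathcal U)$ is solvable at degree $M$, then the structure of $\mathcal U$ is assignable at degree $M$.*

*Proof.* We use the factorization of Douglas, Shapiro and Shields [7]. Write $\Phi=V^*V$ with $V$ square and outer, so that $\deg V=\deg F$ [2, Section 3.1]. Take a minimal realization $V=D+zC(I-zA)^{-1}B$ with $A^*A+C^*C=I$. Choose $B_1,D_1$ so that $\left[\begin{smallmatrix}A&B_1\\C&D_1\end{smallmatrix}\right]$ is unitary.

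Then $\Theta=D_1+zC(I-zA)^{-1}B_1$ is inner, and $C^*\Theta=(zI-A^*)(I-zA)^{-1}B_1$. Hence
$$Y:=V^*\Theta=D^*\Theta+B^*(I-zA)^{-1}B_1$$
is a spectral factor of degree at most $M$. Since $Y=\Phi V^{-1}\Theta$, we have $u_jY(\zeta_j)=0$. Now apply (3.2). □

## 4. Main theorems

In all statements, $\mathbb K$, $\ell,n\ge1$ and the interpolation points are arbitrary but fixed.

**Theorem 4.1.** *For $m\ge0$, let*
$$\delta(m)=\max\Big\{m,\ \ell n+\Big\lfloor\frac m{n+1}\Big\rfloor\Big\}.$$

(i) *The pairs solvable at degree $\delta(m)$ contain an open dense subset of $\mathfrak W_+\times\mathfrak U_m$.*

(ii) *There is a nonempty open subset of $\mathfrak W_+\times\mathfrak U_m$ in which no pair is solvable at degree $\delta(m)-1$, even with cancellations allowed as in Definition 3.2.*

The maximum equals the second term when $m<\nu$ and the first when $m\ge\nu$.

The next theorem concerns an individual zero structure. Let $r(\mathcal K)$ be the number of invariant factors of $\sigma|_{\mathcal K}$ of degree greater than $n$. Each eigenspace of $\sigma$ has dimension at most $\ell$, so $r(\mathcal K)\le\ell$.

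**Theorem 4.2.** *For every zero structure $\mathcal K$, there is a nonempty open set of positive data for which $\mathcal K$ is not assignable at any degree below $\ell n+r(\mathcal K)$.*

*Furthermore, $\mathcal K$ is assignable at degree $\ell n$ for all positive data if and only if the minimal polynomial of $\sigma|_{\mathcal K}$ has degree at most $n$. In that case an interpolant of the form* (3.1) *assigns it.*

Thus every list of $n+1$ zeros, regardless of locations and directions, fails at degree $\ell n$ on an open set of data. Every structure that succeeds for all data is already covered by [2].

**Corollary 4.3.** *Let $G$ be an $\ell\times\ell$ matrix polynomial with entries of degree at most $n$ and with $\det G\neq0$ in $\overline{\mathbb D}$. Consider the densities*
$$\Phi=G^*Q^{-1}G,\tag{4.1}$$
*where $Q>0$ ranges over the matrix trigonometric polynomials of degree at most $n$. They match all positive data if and only if $G$ is a scalar polynomial times a constant matrix. Otherwise they miss a nonempty open set of positive data.*

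After transposition, (4.1) is the family in [12, Theorem 6] whose prior has the outer factor $G^{\mathsf T}/\tau$; compare [16, equation (3)]. The existence assertion of that theorem therefore fails for all these priors except the scalar multiples of a constant matrix.

## 5. Proofs of the lower bounds

5.1. **The example.** Suppose that (2.1) and (2.2) hold with $\deg F\le2$, and take $Y$ from Lemma 3.3. In this subsection only, $H^2$ carries the inner product $\langle g,h\rangle=\int h^*\,d\mu\,g$. By (2.1), $e_1$ and $e_2$ are orthonormal, and $\langle ze_i,e_j\rangle$ equals $1/2$ for $i\ne j$ and $0$ for $i=j$.

The structure $\mathcal K$ is spanned by $e_2$ and $h=(e_1-2ze_2)/(1-z/3)$. The function $h-zh/3=e_1-2ze_2$ is orthogonal to the constants, so
$$|\langle h,e_1\rangle|^2+|\langle h,e_2\rangle|^2\le\|h\|^2/9.$$
The projection $g$ of $e_1$ onto $\mathcal K$ therefore satisfies
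$$\|g\|^2=\frac{|\langle h,e_1\rangle|^2}{\|h\|^2-|\langle h,e_2\rangle|^2}\le\frac19.$$
The range of $H_Y$ contains the two-dimensional space $Y^*\mathcal K$ and hence equals it. Thus $H_Ye_1=Y^*g$. Since $\bar zY^*e_2$ lies in the range of $P_-$,
$$\tfrac12=\langle ze_1,e_2\rangle=\langle H_Ye_1,\bar zY^*e_2\rangle_{L^2}\le\|g\|\le\tfrac13,$$
a contradiction.

5.2. **The rank estimate.** We return to the usual $L^2$ norm. The idea is to choose data that make $T_Y$ small on a few functions. These functions and $\mathcal K$ generate a large space under $\sigma$, and on most of that space $H_Y$ must then be injective.

**Proposition 5.1.** *Let $h_1,\dots,h_m$ be a basis of a zero structure $\mathcal K$, and let $r=r(\mathcal K)$. There are $\varepsilon>0$ and a nonempty bounded open set $\mathcal O\subset\mathfrak W_+$ with the following property. If $Y$ is a spectral factor of an interpolant with data in $\mathcal O$, and $\|T_Yh_j\|\le\varepsilon$ for all $j$, then $\deg Y\ge\ell n+r$.*

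*Proof.* If $\mathbb K=\mathbb R$, complexify all function spaces. The data constructed below will still be real.

Suppose first that $r\ge1$. Choose a monic polynomial $\chi$ of degree $n+1$ dividing the $r$ largest invariant factors. Then $f(z)=z^{n+1}\chi(1/z)$ has no zeros in $\overline{\mathbb D}$. Let $\mathcal X$ be the space of polynomials in $\mathbb C^\ell[z]$ of degree at most $n$, with any norm. Since $\chi(\sigma)h=P_+(z^{-n-1}fh)$,
$$\mathcal N:=\ker\chi(\sigma)=\{x/f:x\in\mathcal X\}.$$
With $\lambda$ acting as $\sigma$, this is a free module of rank $\ell$ over $\Lambda=\mathbb C[\lambda]/(\chi)$.

By the choice of $\chi$, the space $\mathcal K\cap\mathcal N$ contains a submodule isomorphic to $\Lambda^r$. The ring $\Lambda$ is self-injective, so this submodule is a direct summand of $\mathcal N$. By uniqueness of elementary divisors, its complement is isomorphic to $\Lambda^{\ell-r}$.

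We choose a matrix $S$ with columns $S_1,\dots,S_{\ell-r}\in\mathcal X$ such that:

(a) the functions $S_i/f$ and the space $\mathcal K\cap\mathcal N$ generate the module $\mathcal N$;

(b) $S(z)$ has full column rank for all $z\in\mathbb C$, and so does the coefficient of $z^n$ in $S$.

Condition (b) makes $S$ a minimal basis [9]. Both conditions are Zariski open, the second because it is a full-rank condition over the whole projective line. We have just seen that (a) can be met, and $S_i=e_i+z^ne_{i+1}$ meets (b). Hence some $S$ with real coefficients meets both. For $r=\ell$, the matrix $S$ is empty.

Let $\Pi_0$ be the Pick form of the density $I-S(S^*S)^{-1}S^*$. If $\Pi_0(x/\tau)=0$, then $x=S\alpha$ for a rational vector $\alpha$. By (b), $\alpha$ has no poles, even at infinity, so it is constant. Thus
$$\ker\Pi_0=\operatorname{span}\{S_i/\tau\}.\tag{5.1}$$

If $r=0$, take instead $\chi=\lambda^{n+1}$, $f=1$ and $S=(1-z^n)I$. Let $\Pi_0$ come from the measure with mass $I$ at each $n$th root of unity. Then (a) and (5.1) hold again. In either case $\Pi_0$ is a limit of positive Pick forms, as one sees by adding a small multiple of Lebesgue measure.

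Let $\mathcal H$ be a complement of $\operatorname{span}\{S_i\}$ in $\mathcal X$, so that $\dim\mathcal H=\ell n+r$. On the circle, $|\tau/f|$ is bounded above and below. By (5.1), there is $c>0$ such that every spectral factor with data sufficiently near $\Pi_0$ satisfies
$$\|Y^*x/f\|\ge c\|x\|,\qquad x\in\mathcal H.\tag{5.2}$$
By (a), there is $L>0$ such that every $x\in\mathcal X$ has a representation
$$\frac xf=\sum_j\alpha_jh_j+\sum_i\sum_{k=0}^n\beta_{ik}\,\sigma^k\frac{S_i}f,\qquad \sum|\alpha_j|+\sum|\beta_{ik}|\le L\|x\|.$$
Fix $\varepsilon<c/L$. Let $\mathcal O$ consist of the positive data in a neighborhood of $\Pi_0$ so small that (5.2) holds and $\|Y^*S_i/f\|\le\varepsilon$ for all $i$. Since $\sigma$ is a contraction commuting with $T_Y$,
$$\|T_Y(x/f)\|\le L\varepsilon\|x\|.$$
Comparison with (5.2) shows that $H_Y(x/f)\ne0$ for every nonzero $x\in\mathcal H$. Hence $\operatorname{rank}H_Y\ge\ell n+r$. □

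5.3. **Consequences.**

*Proof of Theorem 4.2.* Proposition 5.1 gives the first assertion and the necessity in the second.

Conversely, suppose that the minimal polynomial has degree at most $n$. Multiply it by a power of $\lambda$ to obtain a monic $\chi$ of degree $n$. Put $\rho(z)=z^n\chi(1/z)$ and $\pi(z)=\overline{\chi(\bar z)}$. In (3.1), factor $Q=R^*R$, where $R$ is an outer matrix polynomial with entries of degree at most $n$. Then $Y=\pi R^{-1}$ is a spectral factor of degree at most $\ell n$, and $T_Y=T_{R^{-1}}\chi(\sigma)$ vanishes on $\mathcal K$. □

*Proof of Corollary 4.3.* Sufficiency follows from (3.1). For the converse, put $G^\#=z^nG^*$. Its determinant has exactly $\ell n$ zeros, all in $\mathbb D$. Hence $\mathcal K=H^2\ominus G^\#H^2$ is a zero structure of dimension $\ell n$.

With $Q=R^*R$ as above, (4.1) has the spectral factor $Y=G^\#R^{-1}$, which satisfies $\deg Y\le\ell n$ and $T_Y\mathcal K=0$. If $r(\mathcal K)\ge1$, Theorem 4.2 shows that the family misses an open set.

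If $r(\mathcal K)=0$, take $\pi$ as in the preceding proof. Then $\pi H^2\perp\mathcal K$, so $\pi H^2\subset G^\#H^2$. Both spaces have codimension $\ell n$, so they coincide. Thus $G^\#/\pi$ has no poles in $\mathbb D$. It has none elsewhere on the Riemann sphere, so it is constant. □

*Proof of Theorem 4.1*(ii). By Lemma 3.3, it suffices to bound $\deg Y$ when $u_jY(\zeta_j)=0$ for all $j$. On the structure of the list, $H_Yh=Y^*h$. This map is injective because $\Phi>0$. Hence $\deg Y\ge m$, which settles the case $m\ge\nu$.

For $m<\nu$, put $r=\lfloor m/(n+1)\rfloor$ and choose distinct $\xi_0,\dots,\xi_n\in(-1,1)$. The functions
$$h_{ia}=\frac{e_a}{1-\xi_iz},\qquad 0\le i\le n,\quad 1\le a\le r,$$
span a structure with $r(\mathcal K)=r$. Take $\mathcal O$ and $\varepsilon$ from Proposition 5.1.

Consider the lists that contain, for each $(i,a)$, a member $(\zeta,u)$ close to $(\xi_i,e_a^{\mathsf T})$. Since $r(n+1)\le m$, they form a nonempty open set. By (3.2),
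$$\|T_Yh_{ia}\|\le(\operatorname{tr}W_0)^{1/2}\,\Big\|h_{ia}-\frac{u^*}{1-\bar\zeta z}\Big\|_\infty.$$
For sufficiently close members this is at most $\varepsilon$, uniformly over $\mathcal O$. Hence $\deg Y\ge\ell n+r$. □

## 6. Proof of the upper bound

We first allow singular densities and point masses, which makes the solution sets compact. We also give the spectral factor many columns. The zero conditions are odd under $Y\mapsto-Y$, and we shall count how many odd equations can be solved at each degree.

6.1. **Compact spaces of solutions.** A *system* of order $d$ with $s$ inputs is a quadruple $(A,B,C,D)$ over $\mathbb K$, of sizes $d\times d$, $d\times s$, $\ell\times d$ and $\ell\times s$, such that $AA^*+BB^*=I$. With $\Xi(z)=C(I-zA)^{-1}$, it defines the pair
$$Y=D+z\Xi B,\qquad F=CC^*+DD^*+2z\Xi(AC^*+BD^*).$$
The contraction $A$ is the orthogonal sum of a unitary matrix and a matrix with spectrum in $\mathbb D$. The component of $B$ in the unitary part is zero, so $Y$ is stable.

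Multiply $[\Xi\ \ Y]=z\Xi[A\ \ B]+[C\ \ D]$ by its conjugate transpose at a point $\zeta\in\mathbb D$. This gives
$$\tfrac12\big(F(z)+F(\zeta)^*\big)=Y(z)Y(\zeta)^*+(1-z\bar\zeta)\,\Xi(z)\Xi(\zeta)^*.$$
In particular, $F$ has a positive representing measure $\mu$. Dividing by $1-z\bar\zeta$ and comparing Taylor coefficients, we obtain, for stable $h=\sum h_kz^k$,
$$\int h^*\,d\mu\,h=\|T_Yh\|^2+\|Oh\|^2,\qquad Oh:=\sum_k(A^*)^kC^*h_k.\tag{6.1}$$
If $(C,A)$ is not observable, compression to the range of $O$ gives a system of lower order with the same pair $(F,Y)$. The order can also be raised, by appending a state with $A=1$, $B=0$ and $C=0$.

Fix a power of two $s>\kappa\nu$, and fix $\mathcal W\in\mathfrak W_+$. Let $\mathcal Y_d$ be the set of pairs $(F,Y)$ coming from systems of order $d$ with $s$ inputs for which $F$ has the data $\mathcal W$. Give it the topology of locally uniform convergence in $\mathbb D$. Since $CC^*+DD^*=W_0$, it is compact. Also $\mathcal Y_{d-1}\subset\mathcal Y_d$.

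For $d<\nu$, (6.1) and $\Pi>0$ force $Y\ne0$. The involution $(F,Y)\mapsto(F,-Y)$ is then free on $\mathcal Y_d$.

6.2. **The cohomological index.** Let $\mathcal Y$ be a metrizable space with a free involution. Let $w$ be the class of the double cover in the first Čech cohomology group of $\mathcal Y/\pm$, with $\mathbb Z_2$ coefficients. The index $\operatorname{ind}\mathcal Y$ is the least $t$ with $w^t=0$. We use the following standard properties [8].

1. An odd continuous map $\mathcal Y\to\mathcal Y'$ implies $\operatorname{ind}\mathcal Y\le\operatorname{ind}\mathcal Y'$. Also $\operatorname{ind}(\mathbb R^t\setminus\{0\})=t$.
2. The index is subadditive over finite covers by invariant open sets.
3. A closed invariant subset has an invariant open neighborhood of the same index.

**Lemma 6.1.** *For a dense set of $\mathcal W\in\mathfrak W_+$, we have $\operatorname{ind}\mathcal Y_{\nu-1}\ge\kappa\nu s$.*

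*Proof.* We construct a manifold with an involution having exactly one fixed point, and then use a bordism argument of Conner and Floyd [5].

Put $N=\ell n$. Let $\mathfrak M$ consist of the systems of order $\nu$ of the form
$$A=\begin{bmatrix}A_1&0\\0&I_\ell\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad C=[C_1\ \ E],\qquad E=E^*\ge0,\tag{6.2}$$
for which no eigenvector of $A$ with a unimodular eigenvalue lies in $\ker C$. This condition is open and implies $E>0$, so $\mathfrak M$ is a smooth manifold.

The unitary group of $\mathbb K^N$ acts on $\mathfrak M$ by changes of basis, and this action is free. Indeed, an element $g$ fixing a system fixes its reachable subspace pointwise, and that subspace is the nonunitary part. If $v$ is an eigenvector with a unimodular eigenvalue, then $gv-v$ lies in the same eigenspace and in $\ker C$, so it vanishes.

Let $b(k)$ be the real dimension of the space of Hermitian $k\times k$ matrices over $\mathbb K$. The coisometries $[A_1\ B_1]$ have dimension $\kappa N(N+s)-b(N)$, and the group has dimension $\kappa N^2-b(N)$. Adding the parameters $C_1,D,E$, we find that the quotient manifold has dimension
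$$\kappa\nu s+\kappa\ell N+b(\ell).$$
The data space has dimension $\kappa\ell N+b(\ell)$. By Sard's theorem, for a dense set of $\mathcal W$ the fiber $\mathcal M$ over $\mathcal W$ is a manifold of dimension $t=\kappa\nu s$. It carries the involution $(B,D)\mapsto(-B,-D)$.

We claim that this involution has exactly one fixed point. At a fixed point, $Y=0$. By (6.1), $O$ is then a unitary map from $(\mathcal P,\Pi)$ onto $\mathbb K^\nu$. Thus the system is observable, $B$ and $D$ vanish, and $A$ is unitary.

Let $\mathcal P_0=\sigma\mathcal P$, the $N$-dimensional space of functions $x/\tau$ with $x$ of degree less than $n$. Multiplication by $z$ is a $\Pi$-isometry from $\mathcal P_0$ into $\mathcal P$. The map $O$ identifies $A^*$ with a unitary extension $J$ of this isometry, and $C^*$ with the inclusion of the constants. By (6.2), $\operatorname{rank}(J-I)\le N$. The range of $J-I$ is therefore $(z-1)\mathcal P_0$, and $J$ is the identity on
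$$\mathcal P_1=\big((z-1)\mathcal P_0\big)^\perp.$$
If $h\in\mathcal P_0\cap\mathcal P_1$, then $\Pi(zh-h)=0$, so $h=0$. Hence $\mathcal P$ is the direct sum of $\mathcal P_0$ and $\mathcal P_1$, and $J$ is uniquely determined.

Conversely, the operator equal to $z$ on $\mathcal P_0$ and to $I$ on $\mathcal P_1$ is unitary, by the definition of $\mathcal P_1$. Iterating $h=h(0)+J\sigma h$ gives $h=\sum J^kh_k$. The corresponding system is thus observable and has Pick form $\Pi$. By polar decomposition of its last block of $C$, it can be put in the form (6.2), uniquely up to the group action. This proves the claim.

Now take an invariant open neighborhood $\mathcal V$ of $\mathcal Y_{\nu-1}$ in $\mathcal Y_\nu\setminus\{Y=0\}$ with the same index. The points of $\mathcal M$ whose pairs lie outside $\mathcal V$ form a compact set. Indeed, a sequence of their representatives has a subsequence converging to a system of the form (6.2). The limiting pair is not in $\mathcal Y_{\nu-1}$, so the limiting system is observable and belongs to $\mathfrak M$.

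Choose a compact invariant domain $\Omega\subset\mathcal M$ with smooth boundary that contains this compact set in its interior. Remove a small invariant ball about the fixed point, and pass to the quotient. The result is a compact manifold with boundary
$$\mathbb{RP}^{t-1}\sqcup(\partial\Omega/\pm).$$
The class $w^{t-1}$ evaluates to zero on the whole boundary and to one on $\mathbb{RP}^{t-1}$. Hence $\operatorname{ind}\partial\Omega\ge t$. Since $\partial\Omega$ has an odd map into $\mathcal V$, the lemma follows. □

**Lemma 6.2.** *For $1\le d<\nu$,*
$$\operatorname{ind}\mathcal Y_d\le\operatorname{ind}\mathcal Y_{d-1}+\kappa(n+1)s.$$

*Proof.* Put $a=\kappa(n+1)s$ and $\mathcal S=\mathcal Y_d\setminus\mathcal Y_{d-1}$. By properties 2 and 3, it suffices to show that $w^a=0$ on $\mathcal S/\pm$.

Let $\mathcal P'$ be the sum of $\mathcal P$ and the space of vector polynomials of degree less than $\nu$. On $\mathcal P'$ consider the form
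$$\Delta(h)=\int h^*\,d\mu\,h-\|T_Yh\|^2.$$
It depends continuously on $(F,Y)$ and is even in $Y$. Pairs in $\mathcal S$ come from observable systems, so by (6.1) its rank on $\mathcal S$ is exactly $d$. The spaces $\mathcal P'/\ker\Delta$ therefore form a real vector bundle $\mathcal E$ of rank $\kappa d$ over $\mathcal S/\pm$.

The space $\mathcal P$ is the kernel of $\prod_{k=0}^n(\sigma-\bar z_k)$. Hence $T_Y$ maps $\mathcal P$ into the kernel of the same operator on $H^2(\mathbb K^s)$, a fixed space of real dimension $a$. Let $\xi$ be the real line bundle of the double cover. Since $T_Y$ is odd in $Y$,
$$h\longmapsto(h\bmod\ker\Delta,\ T_Yh)$$
is a bundle map from the trivial bundle with fiber $\mathcal P$ into $\mathcal E\oplus\xi^{\oplus a}$. It is injective because $\Pi>0$.

The target has rank $\kappa d+a$ and contains a trivial subbundle of rank $\kappa\nu>\kappa d$. Its Stiefel-Whitney class of degree $a$ therefore vanishes [13]. Since $s$ is a power of two, its total class is
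$$\big(1+w_1(\mathcal E)+\dots+w_{\kappa d}(\mathcal E)\big)(1+w^s)^{\kappa(n+1)}.$$
As $\kappa d<s$, the term of degree $a$ is exactly $w^a$. □

6.3. **Proof of Theorem 4.1**(i). Take $\mathcal W$ as in Lemma 6.1, and take a zero list with all $\zeta_j\ne0$. Such pairs are dense.

Suppose that $m<\nu$, and put $r=\lfloor m/(n+1)\rfloor\le\ell-1$. Applying Lemma 6.2 a total of $\ell-1-r$ times gives
$$\operatorname{ind}\mathcal Y_{\ell n+r}\ \ge\ \kappa s(n+1)(r+1)\ >\ \kappa sm.$$
The map $(F,Y)\mapsto(u_jY(\zeta_j))_{j=1}^m$ is odd and continuous. It takes values in a real vector space of dimension $\kappa sm$, by self-conjugacy in the real case. By property 1, it has a zero on $\mathcal Y_{\ell n+r}$.

If $m\ge\nu$, use the fixed point from Lemma 6.1, for which $Y=0$, and raise its order to $m$.

In both cases we have a system of order $\delta(m)\ge m$ with data $\mathcal W$ and with $u_jY(\zeta_j)=0$ for all $j$. By Lemma A.1, $(\mathcal W,\mathcal U)$ is a limit of pairs solvable at degree $\delta(m)$. The solvable pairs are therefore dense. They form a semialgebraic set, by the Tarski-Seidenberg theorem applied to realizations of $F$, so their interior is dense as well. □

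## 7. Conclusions

The restriction to $n$ tunable zeros in [2] is forced by the degree constraint once directions are prescribed. For generic data and zeros, $\ell-1$ additional states remove it completely, and fewer do not.

Theorem 4.1(i) cannot hold for all pairs. For example, the only scalar interpolant of degree at most one with $F(0)=1$ and $F'(0)=0$ is constant and has no spectral zeros. We have not determined the exact worst-case degree of every individual zero structure. The existence proof also provides no efficient algorithm, and it would be of interest to know whether convex optimization can attain the degree $\delta(m)$.

## Appendix A. Passing to strictly positive real interpolants

**Lemma A.1.** *Let $\mathcal W\in\mathfrak W_+$ and $\mathcal U\in\mathfrak U_m$, with all $\zeta_j\ne0$. Suppose that a system of order $M\ge m$ has data $\mathcal W$ and satisfies $u_jY(\zeta_j)=0$ for all $j$. Then $(\mathcal W,\mathcal U)$ is a limit of pairs solvable at degree $M$.*

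*Proof.* We make finitely many modifications, each of which changes $(\mathcal W,\mathcal U)$ arbitrarily little. Call $(\zeta,u)$ a *zero* if $u\ne0$ and $uY(\zeta)=0$.

For a list of $k$ zeros, let $Z=\operatorname{diag}(\zeta_j)$. Let $U$ have rows $u_j$, and let $X$ have rows $x_j=u_j\Xi(\zeta_j)$. The definition of $X$ and the zero conditions together are equivalent to
$$ZX[A\ \ B]+U[C\ \ D]=[X\ \ 0].\tag{A.1}$$
If $\mathbb K=\mathbb R$, replacing conjugate rows by their real and imaginary parts makes $Z,X,U$ real and preserves (A.1). We construct perturbations in these coordinates, so that they are real. Let $\mathcal A$ be the space of rows $\alpha$ with $\alpha U=0$.

*Step 1: we may assume that $Y$ has full column rank as a rational matrix.* Write $Y=\Theta Y'$, where $\Theta$ is the square inner function with
$$\Theta H^2=\{y\in H^2:u_jy(\zeta_j)=0\text{ for all }j\}.$$
Inner-outer factorization of the transpose gives $Y'=Y''J$, where $Y''$ has full column rank and $J$ is stable with $JJ^*=I$. The function $Y_1=\Theta Y''=YJ^*$ has the prescribed zeros and satisfies $Y_1Y_1^*=YY^*$. Since $H_{Y_1}=P_-JH_Y$, we have $\deg Y_1\le\deg Y$.

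Keep the unitary part of the system, and replace the other part by a minimal realization of $Y_1$ with $AA^*+BB^*=I$. Then raise the order to $M$. The function $F$ is unchanged, since the nonunitary part contributes exactly the density $YY^*$ to $\mu$. If $Y=0$, the new system has no inputs.

*Step 2: if a list of $k\le M$ zeros has $\operatorname{rank}X\ge k-1$, a small perturbation of the system retains these zeros and makes $\operatorname{rank}X=k$.*

First, $\alpha\mapsto\alpha ZX$ is injective on $\mathcal A$. Otherwise, by (A.1), some nonzero $\alpha\in\mathcal A$ satisfies $\alpha X=\alpha ZX=0$. In the coordinates where $Z$ is diagonal, $\alpha$ has at least two nonzero entries, since $u_j\ne0$. Then $\alpha$ and $\alpha Z$ are independent, contradicting $\operatorname{rank}X\ge k-1$.

The pair $(Z,U)$ is reachable, so the solution of $\Gamma-Z\Gamma Z^*=UU^*$ is positive definite. Write $X=(XX^*)^{1/2}E$ with $EE^*=I$, which is possible since $k\le M$. Put
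$$X_\varepsilon=(XX^*+\varepsilon\Gamma)^{1/2}E.$$
This matrix has rank $k$ and tends to $X$ as $\varepsilon\downarrow0$. For $\alpha\in\mathcal A$, (A.1) gives $\|\alpha ZX\|=\|\alpha X\|$. The equation for $\Gamma$ then gives $\|\alpha ZX_\varepsilon\|=\|\alpha X_\varepsilon\|$.

Thus $\alpha ZX_\varepsilon\mapsto[\alpha X_\varepsilon\ \ 0]$, for $\alpha\in\mathcal A$, is an isometry. By the injectivity above, it converges to the restriction of $[A\ B]$ to $\mathcal AZX$. Gram-Schmidt orthogonalization extends it to a matrix $[A_\varepsilon\ B_\varepsilon]$ with orthonormal rows that tends to $[A\ B]$. The resulting error in (A.1) is small and is annihilated by $\mathcal A$. It is therefore $U$ times a small matrix, and it can be absorbed into $[C\ D]$.

*Step 3: we may assume that the full list has $\operatorname{rank}X=m$.* Call $\zeta\in\mathbb D$ *regular* if $Y(\zeta)$ has full column rank. All but finitely many points are regular. A zero at a regular point survives every small perturbation of the system, after a small change of $u$.

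Let $\mathcal I$ be the set of indices occurring in no linear relation among the $x_j$. For $j\notin\mathcal I$, take a relation $\sum\alpha_ix_i=0$ with $\alpha_j=1$. Since
$$u_iY(z)=(z-\zeta_i)\,x_i(I-zA)^{-1}B,$$
the row $g(z)=(z-\zeta_j)\sum_i\alpha_iu_i/(z-\zeta_i)$ satisfies $gY=0$ and $g(\zeta_j)=u_j$. We may therefore move $(\zeta_j,u_j)$ to a nearby zero $(\zeta,g(\zeta))$ with $\zeta$ regular. In the real case, move conjugate zeros together. For a real zero, keep $\zeta$ real and take the real part of $g(\zeta)$.

Now the rows $x_i$, $i\in\mathcal I$, are independent, and all other listed zeros are at regular points. We show that $\mathcal I$ can be enlarged while keeping these two properties.

Suppose that $j\notin\mathcal I$. Then $Y$ has fewer than $\ell$ columns, so there is an auxiliary zero $(\zeta_0,u_0)$ over $\mathbb K$ at a new real regular point. Apply Step 2 to $\mathcal I\cup\{0\}$. Afterwards $x_0$ lies outside $\mathcal L=\operatorname{span}\{x_i:i\in\mathcal I\}$.

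The pairs $(\zeta,u)$ with $\zeta$ regular and $uY(\zeta)=0$ form a connected holomorphic vector bundle. On it, the function $u\Xi(\zeta)\bmod\mathcal L$ is holomorphic and not identically zero. It cannot vanish on an open set. For a real system, it cannot vanish on an open subset of the real points either. A small move of $(\zeta_j,u_j)$ therefore makes $x_j\notin\mathcal L$.

Add $j$ to $\mathcal I$. If $\mathbb K=\mathbb R$ and $\zeta_j$ is not real, add the conjugate index too, and restore independence by Step 2. After finitely many repetitions, $\operatorname{rank}X=m$.

*Step 4: removing unimodular eigenvalues.* Let $P$ be the orthogonal projection, acting on rows, onto $(\mathcal AZX)^\perp$. Put $L=I-(1-\cos\varepsilon)P$, and replace
$$A\ \text{ by }\ LA,\qquad B\ \text{ by }\ [LB\ \ (\sin\varepsilon)P].$$
The normalization $AA^*+BB^*=I$ and the action of $[A\ B]$ on $\mathcal AZX$ are preserved. Pad $D$ with zero columns, and restore (A.1) by a small change of $[C\ D]$, as in Step 2.

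Suppose that $xLA=\lambda x$ with $|\lambda|=1$. Then $\|xL\|=\|x\|$, so $xP=0$, and $x=\alpha ZX$ for a complex row $\alpha$ with $\alpha U=0$. By (A.1), $\alpha X=\lambda\alpha ZX$. Since $X$ has full row rank and $Z$ has spectrum in $\mathbb D$, we get $\alpha=0$. The new $A$ therefore has spectrum in $\mathbb D$, and $F$ has spectral density $YY^*$.

*Step 5: strict positivity.* From now on we drop the normalization and define $F$ by its density $YY^*$, with $F(0)$ Hermitian. This $F$ has a realization with the same $A$ and $C$ as $Y$, so $\deg F\le M$.

Append to $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$ small columns spanning the right kernel of $[ZX\ \ U]$. This preserves (A.1). Suppose that $uY(t)=0$ with $|t|=1$, and put $x=u\Xi(t)$. The new columns force
$$[tx\ \ u]=\alpha[ZX\ \ U]$$
for some $\alpha$. Then $x=txA+uC=\alpha X$, so $t\alpha=\alpha Z$. Hence $\alpha=0$ and $u=0$. Thus $YY^*>0$ on the circle.

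*Step 6: avoiding cancellation.* Replace $Y(z)$ by $Y(\gamma z)$, with $\gamma<1$ close to one. The listed zeros move to $\zeta_j/\gamma$. The poles of the new $Y^*$ lie in $\gamma$ times the spectrum of $A^*$. Since $\zeta_j\ne0$, these two sets are disjoint for all but finitely many $\gamma$. For such $\gamma$, the density $YY^*$ is analytic at the listed zeros and satisfies Definition 3.1. □
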